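# Sharp error estimates for stochastic Galerkin approximations of Dirichlet boundary control problems on convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the stochastic Galerkin method with linear finite elements on quasi-uniform meshes for a box-constrained elliptic Dirichlet boundary control problem on a convex polygon or polyhedron. The control is deterministic, and the scalar random diffusion coefficient is uniformly elliptic and uniformly Lipschitz in space. We show that the spatial and parametric errors add, with no negative power of the mesh size $h$, and that the parametric error enters the control error squared. If the coefficient is uniformly bounded in $W^{2,\infty}$ and the desired state lies in $H^t$ with $t>1/2$, the spatial order is one for the state and $\min\{1,\pi/\omega-1/2\}$ for the control. Here $\omega$ is the largest interior angle, and the control error carries a factor $|\ln h|^{1/2}$ if $\omega=2\pi/3$. Examples show that these orders are optimal, and that our parametric rates for affine data are optimal up to powers of the polynomial degree.

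## 1 Introduction

Material parameters, loads and boundary values of a physical model are rarely known exactly. A control that is fixed before these data are observed should therefore perform well on average. Its computation requires a discretization of both the physical domain and the parameter domain, and error estimates are needed to balance the two.

Such estimates are available for distributed [12], Neumann [11] and Robin [6] controls. This paper concerns the Dirichlet problem

$$\min_{u\in U^{\rm ad}}\ \mathcal J(y,u):=\frac12\,\mathbb E\,\|y-y^d\|_{L^2(\mathcal D)}^2+\frac\alpha2\|u\|_{L^2(\partial\mathcal D)}^2\tag{1}$$

subject to

$$-\nabla\cdot(a\nabla y)=f\ \text{ in }\mathcal D\times\Gamma,\qquad y=u+b\ \text{ on }\partial\mathcal D\times\Gamma.\tag{2}$$

Here $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope, $(\Gamma,\mathbb P)$ is a probability space, and $\alpha>0$. The nonempty set $U^{\rm ad}=\{u\in L^2(\partial\mathcal D):u_a\le u\le u_b\}$ has constant, possibly infinite, bounds. We denote the largest interior (dihedral) angle of $\mathcal D$ by $\omega$ and put $\lambda=\pi/\omega>1$.

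For deterministic problems on convex polygons, Casas and Raymond [5] proved all orders below $\min\{1,\lambda/2\}$. Apel, Mateos, Pfefferer and Rösch [1] reached the order $\min\{1,\lambda-1/2\}$ for control and state on quasi-uniform meshes. Depending on the angle, they lose a logarithm or an arbitrarily small power of $h$. Pfefferer and Vexler [16] proved corresponding control estimates on convex polyhedra. May, Rannacher and Vexler [13] obtained a higher order for the state, but their duality argument is restricted to unconstrained problems, as noted in [1].

The closest work is that of Winkler and Yücel [21], who introduced the scheme studied here. For data that are affine in $N$ random variables and $y^d\in H^t(\mathcal D)$, $t>0$, their Theorem 4.5 states

$$\|u-u_h\|_{L^2(\partial\mathcal D)}+\|y-y_h^\gamma\|_{L^2(\Gamma;L^2(\mathcal D))}\le C\Big(h^{1/2}+h^{-1/2}\sum_{n=1}^N\Big(\frac{\gamma_nr_n}{2}\Big)^{q_n+1}\Big).\tag{3}$$

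The numbers $\gamma_n$ and $q_n$ are the parametric mesh sizes and degrees, and $r_n$ is the relative size of the $n$-th mode of $a$. This bound grows as $h\to0$ for a fixed parametric space, and it does not decay in $q_n$ if $\gamma_nr_n\ge2$. The extension of the sharp deterministic orders to random data is left open in [21].

Our main result, Theorem 4.8, holds for the same scheme. If $a$ is uniformly elliptic and uniformly bounded in $W^{2,\infty}(\mathcal D)$, and $t>1/2$, it gives

$$\|u-u_h\|_{L^2(\partial\mathcal D)}\le C\big(\eta(h)+\varepsilon_\gamma^2\big),\qquad\|y-y_h^\gamma\|_{L^2(\Gamma;L^2(\mathcal D))}\le C\big(h+\varepsilon_\gamma\big),\tag{4}$$

where $\eta(h)$ equals $h^{\lambda-1/2}$, $h|\ln h|^{1/2}$ or $h$ according as $\lambda<3/2$, $\lambda=3/2$ or $\lambda>3/2$. The quantity $\varepsilon_\gamma$ is a best-approximation error in the parametric space. In the setting of (3),

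$$\varepsilon_\gamma\le C\sum_{n=1}^N(q_n+1)^4\,\theta_n^{q_n+1},\qquad\theta_n=\frac{\sqrt{1+\gamma_nr_n}-1}{\sqrt{1+\gamma_nr_n}+1},$$

and one always has $\theta_n<1$ and $\theta_n\le\gamma_nr_n/4$. If $a$ is only uniformly Lipschitz and $0\le t<1/2$, $t\ne\lambda-1$, then (4) holds with the spatial terms $h^{1/2+\min\{t,\lambda-1\}}$ and $h^{1/2+t}$. Thus (3) is also improved without extra smoothness.

For deterministic data, (4) closes the gaps left in [1, 16] for convex domains and general quasi-uniform meshes. It also gives order one for the state at every convex angle, with control constraints and without any assumption on the active set.

The proof rests on the observation that the stochastic Galerkin system becomes a lower-order perturbation of the scalar Laplacian after multiplication by a matrix field, uniformly in the parametric space. We combine this with several known ideas:

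- weights based on the distance to the boundary, as in [14, 16, 17];
- the quasi-interpolant of [4], used for control constraints in [9];
- comparison with an auxiliary discrete control, in the spirit of [15];
- the classical doubling of Galerkin rates for linear functionals (see [3] for random equations), and parametric holomorphy [2, 7].

Section 2 fixes the assumptions, and Section 3 describes the discretization. The error estimates are proved in Section 4 and the lower bounds in Section 5. Section 6 contains concluding remarks.

## 2 The stochastic control problem

We write $[\cdot,\cdot]$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma;L^2(\mathcal D))$, and add the subscript $\partial$ for $L^2(\Gamma;L^2(\partial\mathcal D))$. The norm of $L^2(\Gamma;H^k(\mathcal D))$ is $\|\cdot\|_k$. Deterministic functions are regarded as constant in $\xi\in\Gamma$. We put

$$W=H^2(\mathcal D)\cap H_0^1(\mathcal D),\qquad Lv=-\nabla\cdot(a\nabla v),\qquad a[v,w]=[a\nabla v,\nabla w].$$

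Let $\delta$ be the distance to $\partial\mathcal D$, and let $\varrho\ge\delta$ be the distance to the set of corners ($d=2$) or edges ($d=3$). Positive constants $c,C$ may depend on the data, on $\alpha$ and on the mesh regularity, but not on $h$ or the parametric space.

The following two assumptions hold throughout.

**Assumption 2.1.** The measurable coefficient satisfies $0<a_{\min}\le a\le a_{\max}$, and $a(\cdot,\xi)$ is bounded in $W^{1,\infty}(\mathcal D)$ uniformly in $\xi$. Moreover, $f\in L^2(\Gamma;L^2(\mathcal D))$ and $b\in L^2(\Gamma;H^{1/2}(\partial\mathcal D))$.

**Assumption 2.2.** We have $y^d\in H^t(\mathcal D)$ with $t\in[0,1)\setminus\{1/2,\lambda-1\}$. If $t>1/2$, then $a(\cdot,\xi)$ is bounded in $W^{2,\infty}(\mathcal D)$ uniformly in $\xi$.

We use some standard facts, see [10]. By convexity, $-\Delta:W\to L^2(\mathcal D)$ is an isomorphism, so

$$\|\phi\|_{H^2(\mathcal D)}\le C\|\Delta\phi\|\qquad(\phi\in W).\tag{5}$$

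Hardy's inequalities and the trace theorem give

$$\|\delta^{-1}v\|\le C\|\nabla v\|\quad(v\in H_0^1(\mathcal D)),\qquad\|\delta^{-s}v\|\le C\|v\|_{H^s(\mathcal D)}\quad(0\le s<\tfrac12),\tag{6}$$

$$\|v\|_{L^2(\{\delta<\tau\})}\le C\tau^{1/2}\|v\|_{H^s(\mathcal D)}\qquad(s>\tfrac12,\ \tau>0).\tag{7}$$

The equation $L\phi=F$ is equivalent to $-\Delta\phi=(F+\nabla a\cdot\nabla\phi)/a$. Hence $L$ is an isomorphism from $L^2(\Gamma;W)$ onto $L^2(\Gamma;L^2(\mathcal D))$. For $w\in L^2(\partial\mathcal D)$, the very weak solution $y(w)$ of (2) is therefore uniquely defined by

$$[y(w),L\phi]=[f,\phi]-[w+b,a\,\partial_n\phi]_\partial\qquad\forall\phi\in L^2(\Gamma;W).\tag{8}$$

Let $Sw$ be the solution for $f=0$ and $b=0$. The functional $j(w)=\mathcal J(y(w),w)$ is strongly convex and has a unique minimizer $u\in U^{\rm ad}$. The optimal state and adjoint state are $y=y(u)$ and $p=L^{-1}(y-y^d)$.

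The $H^{1/2}$-bound in the next lemma is known, see [16, Lemma 1]. We will need the pointwise inequalities in its proof.

**Lemma 2.3.** *Let $G\in H^1(\mathcal D)^d$ have the trace $g\,\mathbf n$, where $\mathbf n$ is the outer normal. Then*

$$\|g\|_{H^{1/2}(\partial\mathcal D)}+\|\varrho^{-1/2}g\|_\partial\le C\|G\|_{H^1(\mathcal D)}.$$

*Proof.* Normals of non-parallel faces are linearly independent. Thus

$$\begin{aligned}|g(x)-g(x')|&=|G(x)-G(x')|&&\text{for }x,x'\text{ on the same face},\\|g(x)|+|g(x')|&\le C|G(x)-G(x')|&&\text{for }x,x'\text{ on non-parallel faces}.\end{aligned}\tag{9}$$

Distinct parallel faces have positive distance. Hence the Slobodeckij norm of $g$ is at most $C\|G\|_{H^{1/2}(\partial\mathcal D)}$.

A corner or edge point nearest to $x\in\partial\mathcal D$ lies on some face $\Sigma$ that is not parallel to the face of $x$. Therefore $\int_\Sigma|x-x'|^{-d}\,ds_{x'}\ge c/\varrho(x)$. The second line of (9) now bounds $\|\varrho^{-1/2}g\|_\partial$ by $C\|G\|_{H^{1/2}(\partial\mathcal D)}$. ∎

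## 3 Reduction to finite dimension

### 3.1 Parametric spaces

Let $\mathcal S^\gamma\subset L^2(\Gamma)$ be any finite-dimensional space that contains the constants and satisfies $b\in\mathcal S^\gamma\otimes H^{1/2}(\partial\mathcal D)$. Let $\Pi_\gamma$ be the orthogonal projection onto it, and put $\Pi_\gamma^\perp=I-\Pi_\gamma$. We measure the quality of $\mathcal S^\gamma$ by

$$\varepsilon_\gamma=\|\Pi_\gamma^\perp y\|+\|\Pi_\gamma^\perp p\|_2+\sup_{\|w\|_{L^2(\partial\mathcal D)}\le1}\Big(\|\Pi_\gamma^\perp Sw\|+\|\Pi_\gamma^\perp L^{-1}Sw\|_2\Big).$$

This quantity involves only the continuous problem, and $\varepsilon_\gamma\le C$. The setting of [21] is the following special case. It is used only where stated.

**Assumption 3.1.** The set $\Gamma\subset\mathbb R^N$ is a bounded box with a product probability density. We have $a=\bar a+\sum_na_n\xi_n$, the data $f,b$ are affine in $\xi$, and $r_n=\|a_n\|_{L^\infty(\mathcal D)}/a_{\min}$. The set $\Gamma$ is partitioned into boxes whose $n$-th side has length at most $\gamma_n\le\operatorname{diam}\Gamma$. The space $\mathcal S^\gamma$ consists of all piecewise polynomials of degree at most $q_n\ge1$ in $\xi_n$.

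### 3.2 Stochastic Galerkin method

Let $\{\mathcal T_h\}$, $h\le1/2$, be a shape-regular, quasi-uniform family of conforming simplicial meshes. Let $Y_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_i\}$ and nodal interpolant $I_h$. Put

$$V_h=Y_h\cap H_0^1(\mathcal D),\quad U_h=Y_h|_{\partial\mathcal D},\quad U_h^{\rm ad}=U_h\cap U^{\rm ad},\quad\mathcal V_h^\gamma=\mathcal S^\gamma\otimes V_h.$$

The $L^2(\partial\mathcal D)$-projection onto $U_h$ is $\Pi_h$. For $w_h\in U_h$, define $y_h^\gamma(w_h)\in\mathcal S^\gamma\otimes Y_h$ by

$$y_h^\gamma(w_h)|_{\partial\mathcal D}=w_h+\Pi_hb,\qquad a[y_h^\gamma(w_h),v]=[f,v]\quad\forall v\in\mathcal V_h^\gamma.\tag{10}$$

Let $S_h^\gamma w_h$ be the solution for $f=0$ and $b=0$. The discrete control $u_h$ minimizes $\mathcal J(y_h^\gamma(w_h),w_h)$ over $U_h^{\rm ad}$. With $y_h^\gamma=y_h^\gamma(u_h)$, it satisfies

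$$\alpha[u_h,w_h-u_h]_\partial+[y_h^\gamma-y^d,S_h^\gamma(w_h-u_h)]\ge0\qquad\forall w_h\in U_h^{\rm ad}.\tag{11}$$

### 3.3 The semidiscrete problem

For $x\in\mathcal D$, define $A(x):\mathcal S^\gamma\to\mathcal S^\gamma$ by $A(x)m=\Pi_\gamma(a(x,\cdot)m)$. This operator is self-adjoint with spectrum in $[a_{\min},a_{\max}]$. The maps $A$ and $A^{-1}$ are Lipschitz in the operator norm, uniformly in $\mathcal S^\gamma$. If $t>1/2$, the same is true of $\nabla A$.

**Lemma 3.2.** *Let $F\in\mathcal S^\gamma\otimes L^2(\mathcal D)$, and let $v\in\mathcal S^\gamma\otimes H^1(\mathcal D)$ satisfy $a[v,\phi]=[F,\phi]$ for all $\phi\in\mathcal S^\gamma\otimes H_0^1(\mathcal D)$. Then*

$$-\Delta v=A^{-1}(F+\nabla A\cdot\nabla v).\tag{12}$$

*In particular, $\Pi_\gamma L:\mathcal S^\gamma\otimes W\to\mathcal S^\gamma\otimes L^2(\mathcal D)$ is bijective, and $\|\phi\|_2\le C\|\Pi_\gamma L\phi\|$.*

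*Proof.* Test with $A^{-1}\phi$. Since $A\nabla(A^{-1}\phi)=\nabla\phi-(\nabla A)A^{-1}\phi$, we obtain

$$[\nabla v,\nabla\phi]=[A^{-1}(F+\nabla A\cdot\nabla v),\phi].$$

For zero boundary values, the Lax–Milgram lemma gives a unique solution with $\|\nabla v\|\le C\|F\|$. Now apply (5) to its components in an orthonormal basis of $\mathcal S^\gamma$. ∎

Hence there is a unique $y^\gamma(w)\in\mathcal S^\gamma\otimes L^2(\mathcal D)$ that satisfies (8) for all $\phi\in\mathcal S^\gamma\otimes W$. We denote its linear part by $S^\gamma w$. For $w\in H^{1/2}(\partial\mathcal D)$, Green's formula shows that $y^\gamma(w)$ is the usual Galerkin solution in $\mathcal S^\gamma\otimes H^1(\mathcal D)$.

Let $u^\gamma$ minimize $j_\gamma(w)=\mathcal J(y^\gamma(w),w)$ over $U^{\rm ad}$, and put $y^\gamma=y^\gamma(u^\gamma)$. Define $p^\gamma\in\mathcal S^\gamma\otimes W$ by $\Pi_\gamma Lp^\gamma=y^\gamma-y^d$. Testing the equation for $S^\gamma w$ with $p^\gamma$ shows that the gradient of $j_\gamma$ at $u^\gamma$ is $\alpha u^\gamma-g$, where $g=\mathbb E[a\,\partial_np^\gamma]$. Thus

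$$u^\gamma=\mathcal P(g/\alpha),\tag{13}$$

with $\mathcal P$ the pointwise projection onto $[u_a,u_b]$.

**Corollary 3.3.** *We have $\|S^\gamma w\|\le C\|\varrho^{1/2}w\|_\partial$ for $w\in L^2(\partial\mathcal D)$, and*

$$\|u^\gamma\|_{H^{1/2}(\partial\mathcal D)}+\|y^\gamma\|_1+\|p^\gamma\|_2\le C.$$

*Proof.* For the first bound, test with the solution of $\Pi_\gamma L\phi=S^\gamma w$ and apply Lemma 2.3 to $G=a\nabla\phi$ for each $\xi$. Comparison with a fixed admissible control gives $\|y^\gamma\|\le C$, so $\|p^\gamma\|_2\le C$. Lemma 2.3 with $G=\mathbb E[a\nabla p^\gamma]$ and (13) bound $u^\gamma$. The energy estimate then bounds $\|y^\gamma\|_1$. ∎

## 4 Error estimates

We first collect some tools. The projection $\Pi_h$ is stable in $H^{1/2}(\partial\mathcal D)$, and $\|w-\Pi_hw\|_\partial\le Ch^{1/2}\|w\|_{H^{1/2}(\partial\mathcal D)}$. If $\chi$ is Lipschitz and $v_h\in Y_h$, then on each element $K$

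$$\|\nabla(\chi v_h-I_h(\chi v_h))\|_{L^2(K)}\le C\|\nabla\chi\|_{L^\infty(K)}\|v_h\|_{L^2(K)}.\tag{14}$$

To see this, subtract a value of $\chi$ on $K$ from $\chi$ and use inverse estimates. By Lemma 3.2, the Aubin–Nitsche argument works uniformly in $\mathcal S^\gamma$:

$$\|e\|\le Ch\|\nabla e\|\quad\text{if }e\in\mathcal S^\gamma\otimes H_0^1(\mathcal D)\text{ and }a[e,v]=0\ \ \forall v\in\mathcal V_h^\gamma.\tag{15}$$

Let $\tilde\varrho$ be a regularized distance [19, Ch. VI, Theorem 2]. It is comparable to $\varrho$, smooth where $\varrho>0$, and satisfies $|\nabla^k\tilde\varrho|\le C_k\varrho^{1-k}$. For $\kappa\ge1$ we introduce the weights

$$\sigma=\delta+h,\qquad\psi_0=1,\qquad\psi_1=(\tilde\varrho^2+\kappa^2h^2)^{1/4}.$$

The weight $\psi_0$ serves for the control and $\psi_1$ for the state. Below, $\psi$ stands for either.

For $k=1,2$ we have $|\nabla^k\psi|\le c_0\psi\,(\varrho+\kappa h)^{-k}$ with $c_0$ independent of $\kappa$. Hence $\max_K\psi\le e^{c_0/\kappa}\min_K\psi$ on each element. It follows that $\|\psi^{-1}(I_h(\psi^2w_h)-\psi^2w_h)\|_\partial\le C\kappa^{-1}\|\psi w_h\|_\partial$, again with $C$ independent of $\kappa$. We fix $\kappa$ so large that

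$$[w_h,I_h(\psi^2w_h)]_\partial\ge\tfrac12\|\psi w_h\|_\partial^2\qquad\forall w_h\in U_h.\tag{16}$$

We also record

$$\psi\le C,\qquad h|\nabla\psi|\le C\psi,\qquad|\nabla\psi|+\sigma|\nabla^2\psi|\le Ch^{-1/2}.\tag{17}$$

The spatial errors will be bounded by

$$\mathcal E(\psi)=h+h^{3/2}\|\psi\,\sigma^{-1}\nabla^2p^\gamma\|.$$

Finally, let $\tilde u_h$ minimize $\frac\alpha2\|w_h\|_\partial^2+[y^\gamma-y^d,S_h^\gamma w_h]$ over $U_h^{\rm ad}$. Then

$$\alpha[\tilde u_h,w_h-\tilde u_h]_\partial+[y^\gamma-y^d,S_h^\gamma(w_h-\tilde u_h)]\ge0\qquad\forall w_h\in U_h^{\rm ad}.\tag{18}$$

We begin with a general estimate and then bound its terms one by one.

**Theorem 4.1.** *With $R=\|y^\gamma-y_h^\gamma(\tilde u_h)\|$, we have*

$$\|u-u_h\|_\partial\le\|u-u^\gamma\|_\partial+\|u^\gamma-\tilde u_h\|_\partial+(2\alpha)^{-1/2}R,\qquad\|y-y_h^\gamma\|\le\|y-y^\gamma\|+R.$$

*Proof.* Add (11) with $w_h=\tilde u_h$ and (18) with $w_h=u_h$. This gives

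$$\alpha\|u_h-\tilde u_h\|_\partial^2\le[y^\gamma-y_h^\gamma,\,y_h^\gamma-y_h^\gamma(\tilde u_h)]\le-\tfrac12\|y^\gamma-y_h^\gamma\|^2+\tfrac12R^2.$$

The triangle inequality completes the proof. ∎

**Lemma 4.2.** *We have $\|u-u^\gamma\|_\partial\le C\varepsilon_\gamma^2$ and $\|y-y^\gamma\|\le C\varepsilon_\gamma$.*

*Proof.* Let $w\in L^2(\partial\mathcal D)$ with $\|w\|_\partial\le1$, and let $(v,v^\gamma)$ be either $(y,y^\gamma(u))$ or $(Sw,S^\gamma w)$. Then $[v-v^\gamma,L\phi]=0$ for all $\phi\in\mathcal S^\gamma\otimes W$. Choose $\phi$ with $\Pi_\gamma L\phi=\Pi_\gamma v-v^\gamma$. By Lemma 3.2,

$$\|\Pi_\gamma v-v^\gamma\|^2=[\Pi_\gamma v-v^\gamma,L\phi]=-[\Pi_\gamma^\perp v,L\phi]\le C\|\Pi_\gamma^\perp v\|\,\|\Pi_\gamma v-v^\gamma\|.$$

Thus $\|v-v^\gamma\|\le C\varepsilon_\gamma$. For every $\phi\in L^2(\Gamma;W)$ it follows that

$$|[v-v^\gamma,L\phi]|=|[v-v^\gamma,L\Pi_\gamma^\perp\phi]|\le C\varepsilon_\gamma\|\Pi_\gamma^\perp\phi\|_2.$$

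With $e_y=y-y^\gamma(u)$ and $e_w=Sw-S^\gamma w$, we have

$$(j'(u)-j_\gamma'(u))w=[e_w,Lp]+[e_y,L(L^{-1}Sw)]-[e_y,e_w].$$

Each term is at most $C\varepsilon_\gamma^2$ in modulus. Strong convexity of $j_\gamma$ and the optimality of $u$ and $u^\gamma$ give

$$\alpha\|u-u^\gamma\|_\partial^2\le(j_\gamma'(u)-j'(u))(u-u^\gamma)\le C\varepsilon_\gamma^2\|u-u^\gamma\|_\partial.$$

The state estimate follows from $y-y^\gamma=e_y+S^\gamma(u-u^\gamma)$. ∎

**Lemma 4.3.** *Under Assumption 3.1,*

$$\varepsilon_\gamma\le C\sum_{n=1}^N(q_n+1)^4\theta_n^{q_n+1},\qquad\theta_n=\frac{\sqrt{1+\gamma_nr_n}-1}{\sqrt{1+\gamma_nr_n}+1}.\tag{19}$$

*Proof.* On each box the measure is a product. Hence the projection error is at most the sum of the errors of the $N$ one-dimensional projections. It suffices to approximate $y$, $p$, $Sw$ and $L^{-1}Sw$ uniformly by polynomials in $\xi_n$ on an interval $I$ of length at most $\gamma_n$, with the other variables fixed. If $r_n=0$, these functions are affine in $\xi_n$. So let $r_n>0$.

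Put $\tau=1/(q_n+1)$ and $\beta=\tau+(1-\tau)/\theta_n$. We have $(\theta_n+\theta_n^{-1})/2=1+2/(\gamma_nr_n)$, and convexity gives

$$\tfrac12(\beta+\beta^{-1})\le1+(1-\tau)\frac{2}{\gamma_nr_n}.$$

Let $\xi_n$ range over the closed Bernstein ellipse of $I$ with parameter $\beta$. Then $\operatorname{dist}(\operatorname{Re}\xi_n,I)\le(1-\tau)/r_n$ and $|\xi_n|\le C$. Consequently $\operatorname{Re}a\ge\tau a_{\min}$ and $\|a\|_{W^{1,\infty}(\mathcal D)}\le C$.

The Lax–Milgram lemma bounds $L^{-1}:L^2(\mathcal D)\to H_0^1(\mathcal D)$ by $C\tau^{-1}$. Dividing the equation by $a$ and using (5) bounds $L^{-1}:L^2(\mathcal D)\to W$ by $C\tau^{-2}$. This operator is holomorphic in $\xi_n$, being the inverse of an affine family. By (8), $S$ is the transpose of $-a\,\partial_nL^{-1}$, so it is holomorphic and obeys the same bound. Since $y=S(u+b)+L^{-1}f$, all four functions are holomorphic and bounded by $M=C\tau^{-4}$ in the required norms.

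The truncated Chebyshev series of degree $q_n$ then has uniform error at most $2M\beta^{-q_n}/(\beta-1)$; see [20, Theorem 8.2], whose proof applies to Banach-valued functions. Finally, $\beta\ge1+c$ and $\beta^{-q_n-1}\le(1-\tau)^{-q_n-1}\theta_n^{q_n+1}\le4\theta_n^{q_n+1}$. ∎

We turn to the spatial error. The last estimate of the next lemma says that the error of the discrete extension is concentrated near the boundary.

**Lemma 4.4.** *Let $w_h\in U_h$, $z=S^\gamma w_h$ and $z_h=S_h^\gamma w_h$. Then*

$$\|y^\gamma(w_h)-y_h^\gamma(w_h)\|\le Ch\big(1+\|w_h\|_{H^{1/2}(\partial\mathcal D)}\big),\tag{20}$$

$$\|\nabla z\|+\|\nabla z_h\|+\|\sigma^{-1}z_h\|\le Ch^{-1/2}\|w_h\|_\partial,\tag{21}$$

$$\|\sigma\nabla(z-z_h)\|\le Ch^{1/2}\|w_h\|_\partial.\tag{22}$$

*Proof.* Let $J_h$ be the Scott–Zhang operator [18]. It preserves boundary values in $U_h$ and has the usual local $H^1$-stability and approximation properties.

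Let $\bar y$ be the semidiscrete state with boundary values $w_h+\Pi_hb$. Céa's lemma with the comparison function $J_h\bar y$, together with (15), gives

$$\|\bar y-y_h^\gamma(w_h)\|\le Ch\|\bar y\|_1\le Ch\big(1+\|w_h\|_{H^{1/2}(\partial\mathcal D)}\big).$$

For $\phi\in\mathcal S^\gamma\otimes W$, Lemma 2.3 yields

$$|[y^\gamma(w_h)-\bar y,L\phi]|=|[b-\Pi_hb,(I-\Pi_h)(a\,\partial_n\phi)]_\partial|\le Ch\|\phi\|_2.$$

With Lemma 3.2 this proves (20).

Let $\hat w_h\in Y_h$ extend $w_h$ by zero at the interior nodes. Then $\|\nabla\hat w_h\|+h^{-1}\|\hat w_h\|\le Ch^{-1/2}\|w_h\|_\partial$. Neither $z$ nor $z_h$ has larger energy than $\hat w_h$. Together with (6) for $z_h-\hat w_h$, this proves (21).

By (12), $\|\Delta z\|\le C\|\nabla z\|$. Interior $H^2$-estimates on balls of radius comparable to $\delta$ therefore give $\|\delta\nabla^2z\|\le C\|\nabla z\|$. Put $\zeta=z-J_hz$. We use the stability of $J_h$ on elements within distance $Ch$ of the boundary, and its second-order error estimate on the others. This gives

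$$\|\zeta\|+\|\sigma\nabla\zeta\|\le Ch\|\nabla z\|\le Ch^{1/2}\|w_h\|_\partial.$$

Write $e=z-z_h=\zeta+e_h$ with $e_h\in\mathcal V_h^\gamma$. By (15) and (21), $\|e_h\|\le Ch^{1/2}\|w_h\|_\partial$. Galerkin orthogonality and (14) now imply

$$\begin{aligned}{}[a\sigma^2\nabla e,\nabla e]&=[a\sigma^2\nabla e,\nabla\zeta]-2[a\sigma\nabla e,e_h\nabla\sigma]+a[e,\sigma^2e_h-I_h(\sigma^2e_h)]\\&\le C\|\sigma\nabla e\|\big(\|\sigma\nabla\zeta\|+\|e_h\|\big).\end{aligned}$$

This proves (22). ∎

**Lemma 4.5.** *For all $v_h\in U_h$, we have $|a[p^\gamma,S_h^\gamma v_h]|\le C\,\mathcal E(\psi)\,\|\psi^{-1}v_h\|_\partial$.*

*Proof.* Put $w_h=I_h(v_h/\psi)$. Then $v_h=I_h(\psi w_h)$ and $\|w_h\|_\partial\le C\|\psi^{-1}v_h\|_\partial$. Let $z,z_h$ be as in Lemma 4.4.

Let $e$ be the error of the $a[\cdot,\cdot]$-orthogonal projection of $p^\gamma$ onto $\mathcal V_h^\gamma$. Write $e=\zeta+e_h$ with $\zeta=p^\gamma-I_hp^\gamma$ and $e_h\in\mathcal V_h^\gamma$. Corollary 3.3 and (15) give

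$$\|e\|+\|e_h\|+h\|\nabla e\|\le Ch^2.$$

Since $S_h^\gamma v_h-I_h(\psi z_h)\in\mathcal V_h^\gamma$, we have

$$a[p^\gamma,S_h^\gamma v_h]=a[e,S_h^\gamma v_h]=a[e,I_h(\psi z_h)]=T_1+T_2+T_3+T_4,$$

where

$$\begin{aligned}T_1&=a[e,I_h(\psi z_h)-\psi z_h],\\T_2&=a[e,\psi z_h]-a[\psi e,z_h]=-[e,\ a\nabla\psi\cdot\nabla z_h+\nabla\cdot(az_h\nabla\psi)],\\T_3&=a[\psi e_h,z_h]=a[\psi e_h-I_h(\psi e_h),z_h],\\T_4&=a[\psi\zeta,z_h]=a[\psi\zeta,z_h-z].\end{aligned}$$

On each element, (17) gives $|\nabla^2(\psi z_h)|\le Ch^{-1/2}(|\nabla z_h|+\sigma^{-1}|z_h|)$. We use the interpolation error estimate for $T_1$, (17) for $T_2$, and (14) for $T_3$. With (21) we obtain

$$|T_1|+|T_2|+|T_3|\le Ch^{3/2}\big(\|\nabla z_h\|+\|\sigma^{-1}z_h\|\big)\le Ch\|w_h\|_\partial.$$

The weights are comparable to constants on each element. Hence (17) and (22) give

$$|T_4|\le C\|\sigma^{-1}\nabla(\psi\zeta)\|\,\|\sigma\nabla(z-z_h)\|\le Ch^{3/2}\|\psi\sigma^{-1}\nabla^2p^\gamma\|\,\|w_h\|_\partial.\qquad∎$$

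**Lemma 4.6.** *We have $\|\psi(u^\gamma-\tilde u_h)\|_\partial\le C\,\mathcal E(\psi)$.*

*Proof.* For a boundary node $x_i$, let $D_i=\operatorname{supp}\phi_i$, $\Sigma_i=\operatorname{supp}(\phi_i|_{\partial\mathcal D})$ and $o_i=\inf_{s\in\mathbb R}\|g-s\|_{L^2(\Sigma_i)}$. Put $G=\mathbb E[a\nabla p^\gamma]$. Distinct faces containing $x_i$ are not parallel. So (9) and the scaled trace and Poincaré inequalities give

$$o_i^2=\frac1{2|\Sigma_i|}\int_{\Sigma_i}\!\int_{\Sigma_i}|g(x)-g(x')|^2\le C\inf_{\mathbf s\in\mathbb R^d}\|G-\mathbf s\|_{L^2(\Sigma_i)}^2\le Ch\|\nabla G\|_{L^2(D_i)}^2.$$

On $D_i$ we have $\sigma\le2h$. Applying (7) to $\nabla p^\gamma$, we find

$$\sum_i\psi(x_i)^2o_i^2\le Ch^2\|p^\gamma\|_2^2+Ch^3\|\psi\sigma^{-1}\nabla^2p^\gamma\|^2\le C\,\mathcal E(\psi)^2.\tag{23}$$

Set $u_i=[u^\gamma,\phi_i]_\partial/[1,\phi_i]_\partial$ and $u_h^*=\sum_iu_i\phi_i\in U_h^{\rm ad}$. By (13), both $u^\gamma$ and $\mu=\alpha u^\gamma-g$ are Lipschitz functions of $g$. Therefore

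$$\|u^\gamma-u_i\|_{L^2(\Sigma_i)}+\inf_{s\in\mathbb R}\|\mu-s\|_{L^2(\Sigma_i)}\le Co_i.$$

In particular, (23) gives $\|\psi(u^\gamma-u_h^*)\|_\partial\le C\mathcal E(\psi)$.

Put $e_h=u_h^*-\tilde u_h$ and $v_h=I_h(\psi^2e_h)$. For small $s>0$, each nodal value of $\tilde u_h+sv_h$ is a convex combination of admissible values. We may therefore use this function in (18). Green's formula gives $[y^\gamma-y^d,S_h^\gamma v_h]=a[p^\gamma,S_h^\gamma v_h]-[g,v_h]_\partial$, and we obtain

$$\alpha[e_h,v_h]_\partial\le\alpha[u_h^*-u^\gamma,v_h]_\partial+[\mu,v_h]_\partial+a[p^\gamma,S_h^\gamma v_h].\tag{24}$$

By (13), $\mu\,(\tilde u_h(x_i)-u^\gamma)\ge0$ almost everywhere. Moreover, $(u_i-u^\gamma)\phi_i$ has integral zero over $\partial\mathcal D$. Hence

$$[\mu,v_h]_\partial\le\sum_i\psi(x_i)^2[\mu,(u_i-u^\gamma)\phi_i]_\partial\le C\sum_i\psi(x_i)^2o_i^2\le C\,\mathcal E(\psi)^2.$$

Insert this into (24), and use (16), Lemma 4.5 and $\|\psi^{-1}v_h\|_\partial\le C\|\psi e_h\|_\partial$. The result is

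$$\|\psi e_h\|_\partial^2\le C\mathcal E(\psi)\|\psi e_h\|_\partial+C\mathcal E(\psi)^2,$$

which proves the claim. ∎

It remains to estimate $\mathcal E(\psi)$. Put $\nu=\min\{t,\lambda-1\}$ and

$$\eta(h)=\begin{cases}h^{1/2+\nu},&\nu<1/2,\\h\,|\ln h|^{1/2},&\nu=1/2,\\h,&\nu>1/2.\end{cases}\tag{25}$$

For $t>1/2$ this is the function in (4).

**Lemma 4.7.** *We have $\mathcal E(\psi_0)\le C\eta(h)$ and $\mathcal E(\psi_1)\le Ch^{\min\{1,1/2+t\}}$.*

*Proof.* Let $X$ be the space normed by $\|\delta^{-t}F\|_{L^2(\mathcal D)}$ if $t<1/2$, and let $X=H^t(\mathcal D)$ if $t>1/2$. By (12),

$$-\Delta p^\gamma=A^{-1}(y^\gamma-y^d+\nabla A\cdot\nabla p^\gamma).$$

By Corollary 3.3, the right-hand side is bounded in $L^2(\Gamma;X)$ uniformly in $\mathcal S^\gamma$. For $t<1/2$ this uses (6), and for $t>1/2$ the Lipschitz continuity of $A^{-1}$ and $\nabla A$. We may thus argue for fixed $\xi$ and integrate afterwards. So let $v\in W$ solve $-\Delta v=F$ with $\|F\|_X\le1$.

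*Step 1: corners and edges.* Let $\varrho_e$ be the distance to one corner ($d=2$) or to the line through one edge ($d=3$). Put $Z_\tau=\mathcal D\cap\{\varrho_e<\tau\}$. Then

$$\|F\|_{L^2(Z_\tau)}\le C\tau^t\|F\|_X.\tag{26}$$

For $t<1/2$ this follows from $\delta\le\varrho_e$. For $t>1/2$, extend $F$ to $\mathbb R^d$ and use $H^t(\mathbb R^2)\subset L^{2/(1-t)}(\mathbb R^2)$ and Hölder's inequality in each cross-section.

We use a classical differential inequality of Saint-Venant type for $\Phi(\tau)=\|\nabla v\|_{L^2(Z_\tau)}$. By convexity, $\mathcal D$ lies in a wedge of opening at most $\omega$ about the corner or edge. Extend $v$ by zero and apply Wirtinger's inequality in the angular variable. This gives, for almost every $\tau$,

$$\|v\|_{L^2(Z_\tau)}\le\frac\tau\lambda\Phi(\tau),\qquad\int_{\{\varrho_e=\tau\}}v\,\partial_{\varrho_e}v\le\frac\tau{2\lambda}(\Phi^2)'(\tau).$$

Green's formula on $Z_\tau$ now shows $\Phi\le\frac\tau\lambda(\|F\|_{L^2(Z_\tau)}+\Phi')$ almost everywhere on $\{\Phi>0\}$. Hence $(\tau^{-\lambda}\Phi)'\ge-C\tau^{t-\lambda}$ there. Integrating from $\tau$ to $1$ and using $t\ne\lambda-1$, we get $\Phi(\tau)\le C\tau^{1+\nu}$.

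Apply (5) to $\chi(\varrho_e/\tau)v$, where $\chi$ is smooth, equals one on $[0,1]$ and vanishes beyond $2$. Summing over the corners or edges gives

$$\|\nabla^2v\|_{L^2(\{\varrho<\tau\})}\le C\tau^\nu.\tag{27}$$

*Step 2: faces.* We claim that

$$\int_{\mathcal D}\psi^2\frac{h^2}{\sigma^2}|\nabla^2v|^2\le Ch^{\min\{1,2t\}}+C\int_{\mathcal D}\psi^2\frac h{\varrho+h}|\nabla^2v|^2.\tag{28}$$

Let $\delta_j$ be the distance to the hyperplane of the $j$-th face. We choose $P_j$ with $-\Delta P_j=F$ in $\mathcal D$ and $P_j=0$ on that face, as follows.

- If $t<1/2$, extend $F$ by zero, reflect it oddly across the hyperplane, and take the Newton potential. The weight $\delta_j^{-2t}$ belongs to the Muckenhoupt class $A_2$, and Calderón–Zygmund operators are bounded on $L^2$ with such weights [8]. Since $\delta\le\delta_j$, we get $\|\delta_j^{-t}\nabla^2P_j\|\le C$.
- If $t>1/2$, extend $F$ in $H^t$ and solve the homogeneous Dirichlet problem on a fixed smooth bounded domain that contains $\mathcal D$ and has the face in its boundary. Then $\|\nabla^2P_j\|_{H^t(\mathcal D)}\le C$.

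Take a Whitney covering of $\mathcal D$ by balls $B$ with centres $x_B\in\mathcal D$ and radii $\ell_B=c\varrho(x_B)$. For small $c$, the balls $2B$ have bounded overlap and each meets at most one face. On $2B$, both $\varrho$ and $\psi$ are comparable to constants. If $2B$ meets no face, then $h^2/\sigma^2\le Ch/(\varrho+h)$ on $B$, which suffices for (28).

Suppose that $2B$ meets the $j$-th face. Then $\delta_j\le C\delta$ on $B\cap\mathcal D$ and $\delta_j\le C\varrho$ on $2B$. The function $v-P_j$ extends harmonically to $2B$ by odd reflection, so

$$\sup_{B\cap\mathcal D}|\nabla^2(v-P_j)|^2\le C\ell_B^{-d}\int_{2B\cap\mathcal D}|\nabla^2(v-P_j)|^2.$$

Also $\int_{B\cap\mathcal D}h^2\sigma^{-2}\le C\ell_B^{d-1}\min\{h,\ell_B\}$. Therefore

$$\int_{B\cap\mathcal D}\frac{h^2}{\sigma^2}|\nabla^2v|^2\le C\int_{2B\cap\mathcal D}\frac h{\varrho+h}|\nabla^2v|^2+C\int_{2B\cap\mathcal D}\Big(\frac h{\varrho+h}+\frac{h^2}{(\delta_j+h)^2}\Big)|\nabla^2P_j|^2.$$

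If $t<1/2$, the bracket is at most $C(h/\delta_j)^{2t}$, so the last integrals sum to at most $Ch^{2t}$. If $t>1/2$, apply (26) and (7) to $\nabla^2P_j$ on dyadic layers in $\varrho$ and $\delta$. The sum is then at most $Ch$. Multiplying by $\psi(x_B)^2\le C$ and summing over $B$ proves (28).

*Step 3: conclusion.* For $\psi=\psi_1$ we have $\psi^2\le C(\varrho+h)$, so the last integral in (28) is at most $Ch$. For $\psi=\psi_0$, (27) bounds it by

$$Ch\sum_{k\ge0,\ 2^kh\le C}(2^kh)^{2\nu-1}\le Ch^{-1}\eta(h)^2.$$

Both assertions now follow from the definition of $\mathcal E$. ∎

We can now prove the main result.

**Theorem 4.8.** *Let $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope, and let Assumptions 2.1 and 2.2 hold. Let $\mathcal S^\gamma$ and the quasi-uniform meshes be as in Section 3. Then, with $\eta$ from (25),*

$$\|u-u_h\|_{L^2(\partial\mathcal D)}\le C\big(\eta(h)+\varepsilon_\gamma^2\big),$$

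$$\|y-y_h^\gamma\|_{L^2(\Gamma;L^2(\mathcal D))}\le C\big(h^{\min\{1,1/2+t\}}+\varepsilon_\gamma\big).$$

*The constant is independent of $h$ and $\mathcal S^\gamma$. If Assumption 3.1 holds as well, then $\varepsilon_\gamma$ satisfies (19).*

*Proof.* Lemmas 4.6 and 4.7 give $\|u^\gamma-\tilde u_h\|_\partial\le C\eta(h)\le Ch^{1/2}$. An inverse estimate for $\tilde u_h-\Pi_hu^\gamma$ and Corollary 3.3 then give $\|\tilde u_h\|_{H^{1/2}(\partial\mathcal D)}\le C$. By Corollary 3.3 and (20), the quantity $R$ of Theorem 4.1 satisfies

$$R\le\|S^\gamma(u^\gamma-\tilde u_h)\|+Ch\le C\|\psi_1(u^\gamma-\tilde u_h)\|_\partial+Ch.$$

Lemmas 4.6 and 4.7 with $\psi=\psi_1$ show $R\le Ch^{\min\{1,1/2+t\}}\le C\eta(h)$. It remains to apply Theorem 4.1 and Lemmas 4.2 and 4.3. ∎

**Remark 4.9.** a) Since $\theta_n\le\gamma_nr_n/4$ and $(q+1)^42^{-q}$ is bounded, (19) implies $\varepsilon_\gamma\le C\sum_n(\gamma_nr_n/2)^{q_n+1}$. Thus already the case $t=0$ gives (3) without the factor $h^{-1/2}$.

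b) Infinitely many parameters are allowed. Let $\Gamma=[-1,1]^{\mathbb N}$ carry the uniform measure, and let $f,b$ be deterministic. Let $a$ be affine with $(\|a_n\|_{W^{1,\infty}(\mathcal D)})_n\in\ell^s$ for some $0<s<1$. As in Lemma 4.3, the tuple $(y,p,S,L^{-1}S)$, with $u$ fixed, is a bounded holomorphic function of the coefficient on a complex $W^{1,\infty}$-neighbourhood of its range. For such Banach-valued maps, the norms of the Legendre coefficients belong to $\ell^s$ [7, Section 3]. Let $\mathcal S^\gamma$ be spanned by the constant and the Legendre polynomials with the $M$ largest coefficients. Parseval's identity then gives $\varepsilon_\gamma^2\le CM^{1-2/s}$, and so

$$\|u-u_h\|_{L^2(\partial\mathcal D)}\le C\big(\eta(h)+M^{1-2/s}\big).$$

## 5 Sharpness of the estimates

In this section $u_a<0<u_b$ and $t>1/2$. We examine the four terms in (4).

### 5.1 Spatial error

**Theorem 5.1.** *Let $a=1$, $f=0$ and $b=0$. For every bounded convex polygon or polyhedron there are $y^d\in H^1(\mathcal D)$ and a quasi-uniform family of meshes such that $\|u-u_h\|_\partial\ge c\,\eta(h)$ for all small $h$.*

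*Proof.* All functions are deterministic, and $\varepsilon_\gamma=0$. Let $x_0$ be a corner, or an interior point of an edge, with angle $\omega$. Let $(\varrho_e,\varphi)$ be the associated polar coordinates. Put

$$p=c_p\,\chi\,\varrho_e^\lambda\sin(\lambda\varphi),\qquad u=\partial_np/\alpha,\qquad y=Su,\qquad y^d=y+\Delta p.$$

Here $\chi$ is a smooth cut-off with small support that equals one near $x_0$. It is a function of $\varrho_e$, multiplied for $d=3$ by a function of the edge variable. The constant $c_p>0$ is so small that $u_a<\min u\le\max u<u_b$. Then $p\in W$, $y^d\in H^1(\mathcal D)$, and $u$ is the optimal control. Near $x_0$, on the face $\varphi=0$, it is a nonzero multiple of $\varrho_e^{\lambda-1}$.

Start from any quasi-uniform family of meshes. Split each boundary facet $E$ in this face at its barycentre into $d$ simplices, and split each of these at its own barycentre $m_k$, $k=1,\dots,d$. Join the pieces to the opposite vertex of the element $K_E$ that contains $E$. The new meshes are conforming, shape regular and quasi-uniform.

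The points $m_k$ are a homothetic image of the vertices of $E$, with ratio $-1/d$. So two of them satisfy $|\varrho_e(m_k)-\varrho_e(m_l)|\ge ch$. Let $z_E$ be the difference of their nodal basis functions. It is supported in $K_E$ and satisfies

$$|z_E|\le1,\qquad\int_Ez_E=0,\qquad\int_{K_E}z_E=0,\qquad\Big|\int_E\varrho_ez_E\Big|\ge ch^d.$$

Every $v_h\in V_h$ vanishes on $E$ and is therefore affine on all of $K_E$. Hence $[\nabla z_E,\nabla v_h]=\partial_nv_h\int_Ez_E=0$. This means that $z_E$ is the discrete extension of its own trace.

Consider the facets $E$ in a small fixed neighbourhood of $x_0$ with $\varrho_E:=\min_E\varrho_e\ge Mh$. Taylor's formula gives, for $M$ large and fixed,

$$|[u,z_E]_\partial|\ge ch^d\varrho_E^{\lambda-2}-Ch^{d+1}\varrho_E^{\lambda-3}\ge\tfrac c2h^d\varrho_E^{\lambda-2}.$$

Suppose that $u_h$ attains no bound at $m_k$ or $m_l$. Then (11) gives $\alpha[u_h,z_E]_\partial=-[y_h^\gamma-y^d,z_E]$. By Poincaré's inequality, this is at most $Ch^{d/2}s_E$ in modulus, where

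$$s_E=\|y-y_h^\gamma\|_{L^2(K_E)}+h\|\nabla(y-y^d)\|_{L^2(K_E)}.$$

Since $\|z_E\|_\partial\le Ch^{(d-1)/2}$, we obtain

$$h^{(d+1)/2}\varrho_E^{\lambda-2}\le C\big(\|u-u_h\|_{L^2(E)}+h^{1/2}s_E\big).\tag{29}$$

If $u_h$ does attain a bound at one of these nodes, uniform continuity of $u$ gives $\|u-u_h\|_{L^2(E)}\ge ch^{(d-1)/2}$ for small $h$. Then (29) holds too, because $h\varrho_E^{\lambda-2}\le C$.

By Theorem 4.8, $\sum_Es_E^2\le Ch^2$. Squaring and summing (29) therefore gives, for some fixed $\tau_0>0$,

$$h^2\int_{(M+1)h}^{\tau_0}\tau^{2\lambda-4}\,d\tau\le C\big(\|u-u_h\|_\partial^2+h^3\big).$$

For small $h$, the left-hand side is at least $c\,\eta(h)^2$, and the term $h^3$ can be absorbed. ∎

The order one for the state cannot be raised under our assumptions either. Take $a=1$, $f=0$ and a deterministic $b\in H^{1/2}(\partial\mathcal D)$ that lies in no $H^{1/2+s}(\partial\mathcal D)$ with $s>0$. For $y^d=Sb\in H^1(\mathcal D)$ we have $u=0$ and $y=y^d$. Suppose that $\|y-y_h^\gamma\|=O(h^{1+s})$ on a sequence of uniform refinements. Inverse estimates for the differences of successive approximations would give $y\in H^{1+s'}(\mathcal D)$ for $0<s'<\min\{s,1/2\}$. This contradicts the choice of $b$.

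### 5.2 Parametric error

Let $\Gamma=[-1,1]$ carry the uniform measure. Take $a=\beta-\xi$ with $\beta>1$, $f=1$ and $b=0$. Let $v\in W$ solve $-\Delta v=1$, and put $y^d=\mathbb E[1/a]\,v$.

**Theorem 5.2.** *For these data and $\mathcal S^\gamma$ the polynomials of degree at most $q\ge1$ on $\Gamma$,*

$$\lim_{h\to0}\|u-u_h\|_\partial\ge c\,\theta_1^{2(q+1)},\qquad\|y-y_h^\gamma\|\ge c\,\theta_1^{q+1},$$

*with $c$ independent of $q$ and $h$. For fixed $q$, the same bounds hold on all uniform partitions of $\Gamma$, with $c$ independent of $\gamma_1$ and $h$.*

*Proof.* The operator $S$ is the deterministic harmonic extension. We have $y(w)=Sw+v/a$ and $y^\gamma(w)=Sw+mv$, where $m\in\mathcal S^\gamma$ solves $\Pi_\gamma(am)=1$. Thus $u=0$ and $y=v/a$. With $e=\|\Pi_\gamma^\perp a^{-1}\|_{L^2(\Gamma)}$, we get $\|y-y_h^\gamma\|\ge e\|v\|$.

Galerkin orthogonality gives

$$\tau:=\mathbb E[a^{-1}-m]=\mathbb E[a(a^{-1}-m)^2]\in[a_{\min}e^2,\ a_{\min}^{-1}].$$

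Up to a constant, $j_\gamma(w)=\frac12\|Sw-\tau v\|^2+\frac\alpha2\|w\|_\partial^2$. Hence $u^\gamma=\mathcal P(S^*(\tau v-Su^\gamma)/\alpha)$, and

$$(1+\|S\|^2/\alpha)\,\|u^\gamma\|_\partial\ge\|\mathcal P(\tau S^*v/\alpha)\|_\partial\ge c\tau.$$

Here $S^*v\ne0$, because $[S^*v,1]_\partial=\int_{\mathcal D}v>0$. The proofs of Theorems 4.1 and 4.8 show that $u_h\to u^\gamma$ as $h\to0$. It remains to prove $e\ge c\theta_1^{q+1}$.

Without a partition, $\theta_1^{-1}=\beta+\sqrt{\beta^2-1}$. By the classical formulas of Neumann and Heine, the $k$-th orthonormal Legendre coefficient of $1/a$ is

$$\sqrt{2k+1}\int_0^\infty\big(\beta+\sqrt{\beta^2-1}\cosh s\big)^{-k-1}ds\ge\sqrt{2k+1}\,\theta_1^{k+1}\int_0^\infty\exp\Big(-\frac{(k+1)s^2}2\Big)ds\ge\theta_1^{k+1}.$$

Taking $k=q+1$ gives the claim. For fixed $q$, the derivative of $1/a$ of order $q+1$ has a positive lower bound. Scaling to each subinterval of a uniform partition then gives $e\ge c\gamma_1^{q+1}\ge c\theta_1^{q+1}$. ∎

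## 6 Concluding remarks

On convex polygons and polyhedra, and for uniformly elliptic coefficients that are uniformly Lipschitz in space, the spatial mesh and the parametric space can be refined independently. The parametric error enters the bound for the control squared. Under the additional smoothness required for (4), the spatial orders of control and state are optimal within the class of quasi-uniform meshes. The parametric rates for affine data are optimal for fixed degree, and optimal up to an algebraic factor for increasing degree.

We do not claim that the exponent $4$ in (19) is best possible. The order $3/2$ observed in [21] on special superconvergent meshes is not covered by the present analysis.
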